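# A Short Proof of the Consistency of k-Nearest Neighbor Entropy Estimation for Hyperspherical Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract:** An elementary proof is given of the theorem of Li, Mnatsakanov and Andrew on the $k$-nearest neighbor (knn) entropy estimator for an i.i.d. sample from a density $f$ on a hypersphere, with $k$ fixed. The estimator is shown to be asymptotically unbiased if $E|\ln f(X)|<\infty$, and consistent in mean square if $E|\ln f(X)|^2<\infty$. These conditions are weaker than the original ones, and $f$ may be unbounded. The proof consists of two area comparisons and the limit of a trinomial probability. The cross entropy and Kullback-Leibler (KL) divergence estimators are covered as well, when the second density $g$ satisfies the corresponding moment condition on $\ln g(X)$.

**Keywords:** hyperspherical distribution; differential entropy; $k$-nearest neighbor; uniform integrability; Kullback-Leibler divergence

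## 1. Introduction

For a random vector $X$ with probability density function (*pdf*) $f$, the differential entropy is

$$H(f)=-E[\ln f(X)] \tag{1}$$

Kozachenko and Leonenko [1] estimated it in Euclidean space from nearest neighbor distances, and Singh *et al.* [2] used the $k$-th neighbor. Wang *et al.* [3] treated the KL-divergence. Li, Mnatsakanov and Andrew [4] adapted these estimators to hyperspheres. Their main result (Theorems 2.3 and 2.6 of [4]) states asymptotic unbiasedness and consistency under logarithmic moment conditions.

The hard step in results of this kind is to pass from a limit in distribution to a limit of moments. Pál *et al.* [5] pointed out gaps at this step in several early proofs. Bulinski and Dimitrov [6,7] gave complete Euclidean proofs under integrability conditions on maximal functions of the density. Penrose and Yukich [8], for $k=1$, and Leonenko *et al.* [9], for fixed $k$, treated bounded, compactly supported densities on manifolds by means of a general law of large numbers for point processes. The work closest to the present one in its assumptions is that of Devroye and Györfi [10], which builds on Biau and Devroye [11]. For $k=1$ and bounded support in Euclidean space, they obtained almost sure and $L^1$ convergence whenever the entropy is finite. They used Hardy-Littlewood maximal inequalities and an inequality of Efron-Stein type.

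This paper proves the result of [4] without maximal functions, concentration inequalities or point process theory. The simplification comes from the treatment of small neighbor distances. Instead of fixing a sample point and asking whether another point falls near it, we fix the other points and ask whether it falls near them. The density is then evaluated at the point itself, so its averages over small caps never need to be bounded.

We use the following facts about the hypersphere $\mathbb S^{p-1}=\{x\in\mathbb R^p:\|x\|=1\}$, $p\ge2$. Densities and integrals refer to surface area, whose total is $S_p=2\pi^{p/2}/\Gamma(p/2)$. The angle $d(x,y)=\arccos(x^Ty)$ is a metric, and a cap of angular radius $\phi\in[0,\pi]$ has area

$$S(\phi)=S_{p-1}\int_0^\phi\sin^{p-2}\theta\,d\theta$$

Substituting $\theta=2u$ and using $\sin 2u\le 2\sin u$ gives

$$S(\phi)\le 2^{p-1}S(\phi/2) \tag{2}$$

It is convenient to index caps by area. The cap $C(x,a)=\{y:S(d(x,y))\le a\}$ has area $\min(a,S_p)$, and

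$$y\in C(x,a)\iff x\in C(y,a) \tag{3}$$

Section 2 contains the whole proof for the entropy estimator. Section 3 carries it over to cross entropy and KL-divergence. Section 4 compares it with the earlier arguments.

## 2. The knn Entropy Estimator

Let $X,X_1,X_2,\dots$ be i.i.d. with *pdf* $f$ on $\mathbb S^{p-1}$. Fix an integer $k\ge1$. For $n>k$, let $\phi_i$ be the $k$-th smallest of the distances $d(X_i,X_j)$, $j\le n$, $j\neq i$. Put

$$\eta_{n,i}=nS(\phi_i),\qquad \xi_{n,i}=\ln\eta_{n,i}$$

The variables $\xi_{n,1},\dots,\xi_{n,n}$ are exchangeable and almost surely finite. For $t>0$,

$$\eta_{n,i}>t\iff C(X_i,t/n)\text{ contains fewer than }k\text{ of the other sample points} \tag{4}$$

With $\psi=\Gamma'/\Gamma$, the estimator of [4] is

$$H_n(f)=\frac1n\sum_{i=1}^n\xi_{n,i}-\psi(k) \tag{5}$$

Our only assumption on $f$, with $q=1$ for unbiasedness and $q=2$ for consistency, is

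$$(B_q):\quad\int|\ln f(x)|^q f(x)\,dx<\infty$$

Conditions $(A_1)$ and $(A_3)$ of [4] are $(B_{1+\epsilon})$ and $(B_{2+\epsilon})$ for some $\epsilon>0$, so they imply $(B_1)$ and $(B_2)$, respectively. The double integral conditions $(A_2)$ and $(A_4)$ of [4] will not be needed.

We shall use a standard fact [12] (Theorem 3.5): if $W_n\to W$ in distribution and the $W_n$ are uniformly integrable, then $E[W_n]\to E[W]$.

### 2.1. Unbiasedness of $H_n$

The first lemma shows that $\eta_{n,1}$ is seldom very small or very large.

**Lemma 2.1.** *Let $K=2^{p-1}kS_p$. For every pdf $f$, every $n>k$ and all $t,L>0$,*

$$P\{\eta_{n,1}\le t\}\le P\{f(X)>L\}+Lt \tag{6}$$

$$E[\eta_{n,1}]\le K \tag{7}$$

*Proof.* If $\eta_{n,1}\le t$, then by (3) and (4) the point $X_1$ lies in $U=\bigcup_{j=2}^nC(X_j,t/n)$. This set is independent of $X_1$ and has area at most $t$. Hence

$$P\{\eta_{n,1}\le t,\ f(X_1)\le L\}\le E\int_{U\cap\{f\le L\}}f(x)\,dx\le Lt$$

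which proves (6).

For (7), consider the open caps with centers $X_i$ and radii $\phi_i/2$. No point lies in more than $k$ of them. Indeed, among the caps containing a given point, let the one centered at $X_i$ have the largest radius. The center $X_j$ of any other such cap satisfies $d(X_i,X_j)<\phi_i/2+\phi_j/2\le\phi_i$, and at most $k-1$ indices $j\ne i$ have this property. Thus $\sum_iS(\phi_i/2)\le kS_p$. By exchangeability and (2),

$$E[\eta_{n,1}]=E\sum_{i=1}^nS(\phi_i)\le K\qquad\square$$

**Corollary 2.2.** *If $(B_q)$ holds for some $q\ge1$, then the variables $|\xi_{n,1}|^q$, $n>k$, are uniformly integrable.*

*Proof.* Let $s>0$. Use (6) with $t=e^{-s}$ and $L=e^{s/2}$, and use (7) with Markov's inequality. This gives

$$P\{|\xi_{n,1}|>s\}\le h(s):=P\{2\ln f(X)>s\}+(K+1)e^{-s/2} \tag{8}$$

The function $h$ does not depend on $n$ and decreases to zero. By $(B_q)$, $\int_0^\infty s^{q-1}h(s)\,ds<\infty$. Dominated convergence now yields

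$$\sup_nE\big[|\xi_{n,1}|^q\,\mathbf 1(|\xi_{n,1}|>M)\big]\le\int_0^\infty qs^{q-1}h(\max(s,M))\,ds\to0\quad\text{as }M\to\infty\qquad\square$$

Next we find the limit law. We do so for two points at once, since this also settles the variance. Let $G$ be independent of $X$ and gamma distributed with shape $k$ and rate 1, so that

$$Q(u):=P\{G>u\}=e^{-u}\sum_{j=0}^{k-1}\frac{u^j}{j!},\qquad E[\ln G]=\frac{\Gamma'(k)}{\Gamma(k)}=\psi(k)$$

**Lemma 2.3.** *For every pdf $f$, the pair $(\xi_{n,1},\xi_{n,2})$ converges in distribution to a pair $(\xi,\xi')$ of independent copies of $\ln G-\ln f(X)$.*

*Proof.* For $0<a<S_p$ and integrable $u$, let $T_au(x)=a^{-1}\int_{C(x,a)}u(y)\,dy$. By (3) and Fubini's theorem, $\|T_au\|_1\le\|u\|_1$. For continuous $u$, $T_au\to u$ uniformly as $a\to0$. Continuous functions are dense in $L^1$, so $T_af\to f$ in $L^1$.

It suffices to show that, for all $s,t>0$,

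$$P\{\eta_{n,1}>s,\ \eta_{n,2}>t\}\to E[Q(sf(X))]\,E[Q(tf(X))] \tag{9}$$

because $E[Q(sf(X))]=P\{G/f(X)>s\}$. Fix $s$ and $t$. Every subsequence of the integers has a further subsequence along which $T_{s/n}f\to f$ and $T_{t/n}f\to f$ almost everywhere. It is enough to prove (9) along the latter.

Let $\alpha_n$ and $\beta_n$ be the probabilities of $C(x,s/n)$ and $C(y,t/n)$ under $f$. For almost every $(x,y)$, we have $n\alpha_n\to sf(x)$, $n\beta_n\to tf(y)$ and $x\ne y$. The two caps are then disjoint for large $n$. Given $X_1=x$ and $X_2=y$, the event in (9) says, by (4), that each cap receives fewer than $k$ of $X_3,\dots,X_n$. Its conditional probability is

$$\sum_{i,j=0}^{k-1}\frac{(n-2)!}{i!\,j!\,(n-2-i-j)!}\,\alpha_n^i\beta_n^j(1-\alpha_n-\beta_n)^{n-2-i-j}$$

This finite sum converges term by term to $Q(sf(x))\,Q(tf(y))$. Integrating against $f(x)f(y)$ gives (9) by bounded convergence. $\square$

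**Theorem 2.4.** *Under $(B_1)$, for fixed $k$, the estimator (5) is asymptotically unbiased: $E[H_n(f)]\to H(f)$.*

*Proof.* By Corollary 2.2 with $q=1$ and Lemma 2.3,

$$E[H_n(f)]=E[\xi_{n,1}]-\psi(k)\to E[\ln G]-E[\ln f(X)]-\psi(k)=H(f)\qquad\square$$

**Remark.** Since $-f\ln f\le 1/e$ and the sphere has finite area, $(B_1)$ fails only when $H(f)=-\infty$. In that case $E[H_n(f)]\to-\infty$ too. Indeed, for each $M>0$ the variables $\max(\xi_{n,1},-M)$ are uniformly integrable by (7). Hence $\limsup_nE[\xi_{n,1}]\le E[\max(\xi,-M)]$, and the right side tends to $-\infty$ as $M\to\infty$.

### 2.2. Consistency of $H_n$

**Theorem 2.5.** *Under $(B_2)$, for fixed $k$, the variance $V[H_n(f)]$ tends to zero, and*

$$\lim_{n\to\infty}E\big[(H_n(f)-H(f))^2\big]=0 \tag{10}$$

*Proof.* By exchangeability,

$$V[H_n(f)]=\frac1nV[\xi_{n,1}]+\frac{n-1}{n}\,\mathrm{Cov}[\xi_{n,1},\xi_{n,2}]$$

Corollary 2.2 with $q=2$ shows that $V[\xi_{n,1}]$ is bounded. It also shows that the products $\xi_{n,1}\xi_{n,2}$ are uniformly integrable, since $2|\xi_{n,1}\xi_{n,2}|\le\xi_{n,1}^2+\xi_{n,2}^2$. By Lemma 2.3, the covariance therefore tends to $\mathrm{Cov}[\xi,\xi']=0$. Thus $V[H_n(f)]\to0$. As $(B_2)$ implies $(B_1)$, Theorem 2.4 gives (10). $\square$

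Theorems 2.4 and 2.5 contain Theorems 2.3 and 2.6 of [4], respectively.

## 3. Cross Entropy and KL-Divergence

### 3.1. The Cross Entropy Estimator

Let $Y_1,\dots,Y_m$, $m\ge k$, be i.i.d. with *pdf* $g$ on $\mathbb S^{p-1}$ and independent of the $X_i$. Let $\varphi_i$ be the $k$-th smallest of the distances $d(X_i,Y_j)$, $1\le j\le m$, and put $\zeta_{m,i}=mS(\varphi_i)$. In [4], the cross entropy $H(f,g)=-E[\ln g(X)]$ is estimated by

$$H_{n,m}(f,g)=\frac1n\sum_{i=1}^n\ln\zeta_{m,i}-\psi(k)$$

The condition on $g$ is

$$(B_q'):\quad\int|\ln g(x)|^qf(x)\,dx<\infty$$

In particular, $g(X)>0$ almost surely. In this section $k$ is fixed and limits are taken as $\min(n,m)\to\infty$.

**Corollary 3.1.** *Under $(B_1)$ and $(B_1')$, $E[H_{n,m}(f,g)]\to H(f,g)$. Under $(B_2)$ and $(B_2')$, $H_{n,m}(f,g)\to H(f,g)$ in mean square.*

*Proof.* Inequality (6) holds for $\zeta_{m,1}$, by the same proof with $U=\bigcup_{j=1}^mC(Y_j,t/m)$.

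For the upper tail, let $r(x)$ be the probability that $C(x,t/m)$ contains fewer than $k$ of $Y_1,\dots,Y_m$. Take a further independent point $Y_0$ with *pdf* $g$, and define $\zeta_{m,0}$ with $Y_0$ in place of $X_i$. Applying (7) to the sample $Y_0,\dots,Y_m$ gives $E[\zeta_{m,0}]\le K$, so $\int rg=P\{\zeta_{m,0}>t\}\le K/t$. Splitting the sphere according to whether $f>Lg$, we get

$$P\{\zeta_{m,1}>t\}=\int rf\le P\{f(X)>Lg(X)\}+LK/t$$

With $L=e^{s/2}$, the lower tail bound at $t=e^{-s}$ and the upper tail bound at $t=e^{s}$ give

$$P\{|\ln\zeta_{m,1}|>s\}\le h(s)+P\{2\ln f(X)-2\ln g(X)>s\}$$

Under $(B_q)$ and $(B_q')$, the right side is integrable against $s^{q-1}\,ds$. As in Corollary 2.2, the variables $|\ln\zeta_{m,1}|^q$ are uniformly integrable.

Now repeat the proof of Lemma 2.3, counting $Y_1,\dots,Y_m$ in the caps $C(x,s/m)$ and $C(y,t/m)$ and using $T_ag\to g$ in $L^1$. The trinomial sum has $m$ trials and tends to $Q(sg(x))\,Q(tg(y))$. Integration against $f(x)f(y)$ shows that $(\ln\zeta_{m,1},\ln\zeta_{m,2})$ converges in distribution to two independent copies of $\ln G-\ln g(X)$. The $\zeta_{m,i}$, $i\ge1$, are exchangeable and do not depend on $n$. The proofs of Theorems 2.4 and 2.5 therefore apply with $\ln\zeta_{m,i}$ in place of $\xi_{n,i}$. $\square$

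### 3.2. The KL-Divergence Estimator

The divergence $KL(f\|g)=H(f,g)-H(f)$ is estimated by $KL_{n,m}=H_{n,m}(f,g)-H_n(f)$. Convergence of means and convergence in mean square are both preserved under subtraction, so we obtain the following.

**Corollary 3.2.** *Under $(B_1)$ and $(B_1')$, $E[KL_{n,m}]\to KL(f\|g)$. Under $(B_2)$ and $(B_2')$, $KL_{n,m}\to KL(f\|g)$ in mean square.*

This contains Corollary 3.1 of [4], whose conditions $(A_5)$ and $(A_7)$ are $(B'_{1+\epsilon})$ and $(B'_{2+\epsilon})$. Its conditions $(A_6)$ and $(A_8)$ are not needed.

## 4. Discussion and Conclusions

Several ingredients of the proof are known. The gamma limit underlies the estimator itself [1,2,4]. Combining a two-point limit with uniform integrability is the usual second moment method for nearest neighbor statistics; compare [4,6,8]. Inequality (7) comes from the classical half-radius packing argument. Deterministic bounds of this kind can be found in [11] and in Liitiäinen *et al.* [13], and they are combined with exchangeability in [8,9]. The step that we have not found in earlier work on these estimators is (6). Together with (7), it yields the tail bound (8) for every density and every $n>k$.

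That single bound replaces the longest parts of the earlier proofs:

- In [4], moments are bounded conditionally on $X_i=x$, by splitting an integral into three ranges and adapting estimates from [3]. A second limit must then be taken under the integral over $x$. The bound (18) of [4] involves $\sup f$, which is not assumed finite, and Fatou's lemma is applied to an upper limit without a dominating function. Since (8) is unconditional, neither step arises here.
- In [6,7,10], the averages of $f$ over balls are controlled from above and below by maximal functions. Here such averages appear only in Lemma 2.3, at deterministic radii, where convergence in $L^1$ suffices. Even the Lebesgue differentiation theorem is not used.
- In [8,9], the proof rests on a general limit theorem for point processes on manifolds, and the density is assumed bounded. Here the limit is that of a finite sum, and (6) makes boundedness unnecessary.

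Some of these works prove more in other directions, such as almost sure convergence, central limit theorems or results for unbounded supports. Those questions are not treated here. For fixed $k$ on the hypersphere, a finite first moment of $\ln f(X)$ gives asymptotic unbiasedness, and a finite second moment gives mean square consistency.
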